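# Convergence balls of derivative-free Newton methods under weak Lipschitz conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The radius and center Lipschitz conditions give the inexact Newton method a convergence ball independent of the number $n$ of unknowns. We ask whether this ball survives when only function values are available. For forward differences with small increments and a nondecreasing $L$ average, we find the exact worst-case radius under the radius condition in the Euclidean norm, and under the center condition in normalized absolute norms. For constant $L$ and exact linear solves, the classical Euclidean radius $2/(3L)$ becomes $\big(L\int_1^2\sqrt{t^2+4(n-1)}\,dt\big)^{-1}$.

We then treat all deterministic methods, for constant $L$ and the Euclidean norm. Under the radius condition, a method that starts at distance $r\le 1/L$ from the root and uses $M\ge2$ function values needs more than $nL^2r^2/(800\log 2M)$ parallel rounds to guarantee any reduction of the error. For $r\le 2/(3L)$, error $r/2$ is reached with $O(1+nL^2r^2)$ rounds and $O(n)$ values.

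*MSC:* 65H10; 65Y20

*Keywords:* Systems of nonlinear equations; Inexact Newton methods; Weak Lipschitz condition; Finite differences; Convergence ball; Lower bounds

## 1. Introduction

Let $x^*$ be a solution of the system

$$f(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R^n$ is continuously differentiable and $f'(x^*)$ is invertible. With the scaled residual control of Morini [17], the inexact methods of Dembo, Eisenstat and Steihaug [7] read

$$x_{k+1}=x_k+\Delta_k,\qquad B_k\Delta_k=-f(x_k)+r_k,\qquad \|P_kr_k\|\le\theta_k\|P_kf(x_k)\|. \tag{1.2}$$

The matrices $P_k$ are invertible, and we assume throughout that

$$\theta_k\operatorname{cond}(P_kB_k)\le v,\qquad 0\le v<1. \tag{1.3}$$

For Newton's method and a Lipschitz Jacobian, the optimal convergence radius is $2/(3L)$ (see [20]). Wang [21] showed that it suffices to control $f'$ along the rays from $x^*$, which is the *radius* Lipschitz condition. Chen and Li [6] extended this theory to (1.2) and to the weaker *center* Lipschitz condition. Ferreira and Gonçalves [9] gave a version with majorant functions. None of these radii depends on $n$.

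The Newton-like theorems of [6,9] assume that a good approximation $B(x)$ of $f'(x)$ is available. The standard way to obtain one is by forward differences:

$$B(x)e_j=\frac{f(x+h_je_j)-f(x)}{h_j},\qquad 0<|h_j|\le h,\quad j=1,\dots,n. \tag{1.4}$$

If $f'$ is Lipschitz, then $B(x)-f'(x)=O(h)$ uniformly over the class (see [8]), and nothing is lost as $h\to0$. Is the same true under the weak Lipschitz conditions? If not, can function values be used in a better way?

We have not found these questions in the literature. Convergence balls for secant and Steffensen methods are usually derived from hypotheses on the divided difference itself (see, e.g., [1]), so that any dependence on $n$ is absorbed into the constants. Difference methods for semismooth equations are studied in [19]. The local theory of Broyden's method needs only the center condition, but assumes an accurate initial matrix [5,15]. The recent lower bounds of Yudin and Gasnikov [22] concern methods that are given an exact Lipschitz Jacobian.

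In this paper we show that the answer to the first question is no. Section 3 gives the exact worst-case radii of (1.2)–(1.4) for small increments. For constant $L$ and the Euclidean norm, they are asymptotic to $(1-v)/(2L\sqrt n)$ under both weak conditions. As usual, the worst case is taken after the method has been fixed, so our extremal systems depend on the increment. Section 4 gives explicit formulas and corrects a radius stated in [6].

Section 5 answers the second question for deterministic methods, constant $L$ and the Euclidean norm. Suppose the initial error is at most $r\le2/(3L)$ and polynomially many evaluations are allowed. Then the number of parallel rounds needed to halve this bound has order $1+nL^2r^2$, up to a factor $\log n$. At $r=1/(3L)$, for instance, one round suffices for Lipschitz Jacobians, whereas radius Lipschitz Jacobians require at least a constant times $n/\log n$ rounds.

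## 2. Preliminaries

Let $L$ be positive and nondecreasing on $(0,\infty)$, and put

$$\omega(t)=\int_0^tL(s)\,ds,\qquad \Omega(t)=\int_0^t\omega(s)\,ds.$$

Write $\rho(x)=\|x-x^*\|$ and $x^\tau=x^*+\tau(x-x^*)$, and let $B(x^*,R)$ denote the open ball. The radius Lipschitz condition with $L$ average is

$$\|f'(x^*)^{-1}(f'(x)-f'(x^\tau))\|\le\omega(\rho(x))-\omega(\tau\rho(x)),\qquad0\le\tau\le1. \tag{2.1}$$

The center Lipschitz condition is its case $\tau=0$:

$$\|f'(x^*)^{-1}f'(x)-I\|\le\omega(\rho(x)). \tag{2.2}$$

The iterations for which we prove convergence are unchanged if $f$ is replaced by $f'(x^*)^{-1}f$ and $P_k$ by $P_kf'(x^*)$. In their analysis we therefore assume

$$x^*=0,\qquad f(x)=x+\phi(x),\qquad\phi(0)=0,\quad\phi'(0)=0. \tag{2.3}$$

Norms are normalized by $\|e_j\|=1$, and we set $\Lambda=\max_{\|s\|=1}\sum_j|s_j|$. For the $p$-norm, $\Lambda=n^{1-1/p}$. A norm is *absolute* if it depends only on the absolute values of the coordinates.

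For $t>0$ and $z\ge0$, define

$$G_1(t,z)=t\int_0^1L(\tau t)\sqrt{(z+\tau)^2+(n-1)(1+z)^2}\,d\tau,$$

$$G_2(t,z)=\Lambda(1+z)\,\omega(t)+\Omega(t)/t.$$

Both functions are continuous and increase strictly from $0$ to $\infty$ with $t$.

In the next two lemmas, (2.3) holds, $E=B(x)-I$ with $B(x)$ given by (1.4), and

$$0<\rho=\|x\|,\qquad\rho+h<R,\qquad\|s-x\|\le z\rho,\qquad0\le z\le1.$$

**Lemma 2.1.** *If (2.2) holds in $B(0,R)$, then $\|Ee_j\|\le\omega(\rho+h)$, $\|\phi(x)\|\le\Omega(\rho)$ and*

$$\|Es-\phi(x)\|\le\rho\,G_2(\rho+h,z).$$

**Proof.** The first two bounds follow by integrating $\phi'$ along segments. The third follows from $\sum_j|s_j|\le\Lambda(1+z)\rho$ and the monotonicity of $G_2$. □

Under the radius condition we can say more, because the radial derivative of $f$ varies little from one ray to a nearby ray.

**Lemma 2.2.** *If the norm is Euclidean and (2.1) holds in $B(0,R)$, then*

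$$\|Es-\phi(x)\|\le\rho\,\big(G_1(\rho+h,z)+Ch\big),$$

*where $C$ depends only on $n$ and $L(R)$.*

**Proof.** If $\rho\le h$, this follows from Lemma 2.1. Let $h<\rho$. All implied constants below depend only on $n$ and $L(R)$.

Fix a unit vector $w$ and put $p(y)=\langle w,\phi(y)\rangle$. On the ball $\|y\|\le\rho+h$ we have $\|\nabla p\|\le2\rho L(R)$. By (2.1), the same bound holds for the gradient of

$$\frac{p(y)-p(\tau y)/\tau}{1-\tau},\qquad0<\tau<1.$$

Letting $\tau\to1$ shows that $\langle\nabla p(y),y\rangle-p(y)$ is $2\rho L(R)$-Lipschitz on this ball. Consequently, for $\|y-x\|\le h$,

$$\langle\nabla p(y),x\rangle=\langle\nabla p(x),x\rangle+O(\rho h). \tag{2.4}$$

Since $p(y)=\int_0^1\langle\nabla p(\tau y),y\rangle\,d\tau$, we also have

$$p(x)=\int_0^1\langle\nabla p(\tau y),x\rangle\,d\tau+O(\rho h). \tag{2.5}$$

By the mean value theorem, $\langle w,Ee_j\rangle=\langle\nabla p(y_j),e_j\rangle$ for some $y_j$ with $\|y_j-x\|\le h$. Let $\xi=x/\rho$. The Cauchy–Schwarz inequality gives

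$$T:=\sum_j|s_j|\sqrt{1-\xi_j^2}\le\sqrt{n-1}\,(1+z)\rho.$$

Put $\pi_j=|s_j|\sqrt{1-\xi_j^2}/T$, or $\pi_j=1/n$ if $T=0$. Then $\sum_j\pi_j=1$, and we can write

$$s_je_j=s_j\xi_j\,\xi+\pi_jg_j,\qquad g_j\perp\xi,\quad\|g_j\|\le T.$$

By (2.4), the numbers $\langle\nabla p(y_j),\xi\rangle$ agree up to $O(h)$. As $\sum_j|s_j\xi_j|\le2\rho$, it follows that

$$\langle w,Es\rangle=\sum_j\pi_j\big\langle\nabla p(y_j),\langle s,\xi\rangle\xi+g_j\big\rangle+O(\rho h). \tag{2.6}$$

The curves $\gamma_j(\tau)=\nabla p(\tau y_j)$ are Lipschitz and start at $0$. By (2.1), $\|\gamma_j'(\tau)\|\le(\rho+h)L(\tau(\rho+h))$ almost everywhere. Moreover, $\gamma_j(1)=\int_0^1\gamma_j'$ and $\int_0^1\gamma_j=\int_0^1(1-\tau)\gamma_j'$. Average (2.5) over $y=y_j$ with weights $\pi_j$, and subtract the result from (2.6):

$$\langle w,Es-\phi(x)\rangle=\sum_j\pi_j\int_0^1\big\langle\gamma_j'(\tau),(\langle s-x,\xi\rangle+\tau\rho)\xi+g_j\big\rangle\,d\tau+O(\rho h).$$

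The vector paired with $\gamma_j'(\tau)$ has norm at most $\rho\sqrt{(z+\tau)^2+(n-1)(1+z)^2}$. Taking the supremum over $w$ proves the lemma. □

The last lemma constructs radius Lipschitz maps with prescribed values. It uses Kirszbraun's theorem [14]: a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant.

**Lemma 2.3.** *Let the norm be Euclidean, let $S$ be a finite set containing $0$, and let $\|x^*\|=r>0$. Suppose the orthogonal projection of $x^*$ onto $\operatorname{span}\{y,y'\}$ has norm at most $r/7$ for all $y,y'\in S$. Let $\Phi:S\to\mathbb R^n$ be $\epsilon$-Lipschitz, with $\epsilon>0$ and $\Phi(0)=0$. Then there is a $C^1$ map $Q:\mathbb R^n\to\mathbb R^n$, positively homogeneous of degree two, such that*

$$Q(y-x^*)=\Phi(y)\quad(y\in S),\qquad\|Q'(z)\|\le\frac{5\epsilon}r\|z\|\quad(z\in\mathbb R^n).$$

**Proof.** For $y\in S$, put $t_y=\|y-x^*\|$, $u_y=(y-x^*)/t_y$ and $q_y=\Phi(y)/t_y^2$. From $t_y^2\ge\|y\|^2+r^2-\frac27r\|y\|$ we obtain

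$$t_y^2\ge\tfrac{12}7r\|y\|,\qquad\|y\|\le1.02\,t_y.$$

In particular, $\|q_y\|\le0.6\,\epsilon/r$. For $y\ne y'$ with $t_y\le t_{y'}$,

$$\|q_y-q_{y'}\|\le\frac{\epsilon\|y-y'\|}{t_{y'}^2}+\epsilon\|y\|\frac{t_{y'}^2-t_y^2}{t_y^2t_{y'}^2}\le\frac{3.04\,\epsilon\|y-y'\|}{t_yt_{y'}}.$$

The line through $y$ and $y'$ is at distance at least $0.98r$ from $x^*$. Computing the area of the triangle $x^*yy'$ in two ways gives

$$\|u_y-u_{y'}\|\ge\sin\angle(u_y,u_{y'})\ge\frac{0.98\,r\|y-y'\|}{t_yt_{y'}}.$$

Thus $u_y\mapsto q_y$ is well defined and has Lipschitz constant at most $3.2\,\epsilon/r$.

Extend this map by Kirszbraun's theorem, project its values onto the closed ball of radius $0.6\,\epsilon/r$, and mollify. Both bounds are preserved, and the errors at the finitely many points $u_y$ can be made arbitrarily small. Correct these errors by small multiples of fixed bump functions. This gives a smooth map $q$ with

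$$q(u_y)=q_y,\qquad\|q\|\le0.7\,\epsilon/r,\qquad\|q'\|\le3.6\,\epsilon/r.$$

Set $Q(z)=\|z\|^2q(u)$ with $u=z/\|z\|$, and $Q(0)=0$. Then

$$Q'(z)=\|z\|\big(2q(u)u^T+q'(u)(I-uu^T)\big),$$

which yields the required bound and the continuity of $Q'$ at $0$. □

## 3. Convergence of the difference Newton method with scaled residual control

By the *difference Newton method* we mean (1.2)–(1.3) with $B_k=B(x_k)$ from (1.4). The increments may change with $k$, and the iteration stops if $f(x_k)=0$.

**Theorem 3.1.** *Let the norm be Euclidean, and let $R_1$ be the unique positive solution $r$ of*

$$\int_0^rL(t)\sqrt{\big((1-v)r+(1+v)t\big)^2+4(n-1)r^2}\;dt=(1-v)r. \tag{3.1}$$

(a) *For each $r\in(0,R_1)$ there are $h>0$ and $q<1$, depending only on $L,n,v,r$, with the following property. If $f$ satisfies (2.1) in $B(x^*,R_1)$ and $\rho(x_0)\le r$, then the difference Newton method with increments bounded by $h$ is well defined and*

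$$\|x_{k+1}-x^*\|\le q\|x_k-x^*\|,\qquad k=0,1,\dots.$$

(b) *For each $r>R_1$ and every sufficiently small $h>0$, there is a $C^\infty$ map satisfying (2.1) on $\mathbb R^n$ for which the method, with all increments equal to $h$ and admissible residuals, has a cycle of period two on the sphere $\rho(x)=r$.*

**Proof.** Put $z_v=(1-v)/(1+v)$. Equation (3.1) is equivalent to $G_1(r,z_v)=z_v$, so $R_1$ exists and is unique.

(a) By continuity, we can choose $z\in(0,z_v)$ and $h>0$ such that

$$r+h<R_1,\qquad z':=G_1(r+h,z)+Ch<z.$$

Suppose $x=x_k$ satisfies $0<\rho=\|x\|\le r$. By Lemma 2.2, the affine map $s\mapsto x+\phi(x)-Es$ sends the closed ball with center $x$ and radius $z\rho$ into the concentric ball of radius $z'\rho$. Comparing diameters gives $\|E\|\le z'/z<1$. Hence $B_k$ is invertible, and the fixed point $s=B_k^{-1}f(x)$ of this contraction satisfies $\|s-x\|\le z\rho$.

Conditions (1.2) and (1.3) give $\|B_k^{-1}r_k\|\le v\|s\|$. Therefore

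$$\|x_{k+1}\|\le\|x-s\|+v\|s\|\le q\rho,\qquad q=z+v(1+z)<1.$$

Induction proves (a).

(b) Since $r>R_1$, there are nonnegative $a,b\in C_c^\infty(0,r)$ with $a^2+b^2\le L^2$ and

$$J:=\int_0^r\Big[a(t)\big((1-v)r+(1+v)t\big)+2r\sqrt{n-1}\,b(t)\Big]dt>(1-v)r.$$

Indeed, the equality case of the Cauchy–Schwarz inequality gives measurable $a,b$ for which $J$ is the left side of (3.1). Cut them off near the endpoints and mollify by averaging over smaller arguments. The constraint is preserved because $L$ is nondecreasing.

Put $\lambda=(1-v)r/J<1$ and $\beta(t)=\int_0^tb$. Let $A$ be the odd function with $A'(0)=0$ and $A''=a$ on $(0,\infty)$. Let $u=(1,\dots,1)^T/\sqrt n$, and write $y=\xi u+y_\perp$ with $y_\perp\perp u$.

Fix a small $\epsilon>0$. For all sufficiently small $h$ there is $\psi\in C_c^\infty(0,\epsilon)$, extended by zero, with

$$|\psi'|\le1+\epsilon,\qquad\psi(m_\pm)=m_\pm,\qquad m_\pm=\frac{h\sqrt{n-1}}{r\sqrt n\pm h}.$$

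Define

$$f(y)=y-\lambda p(y)u,\qquad p(y)=A(\xi)+|\xi|\,\beta(|\xi|)\,\psi(m),\qquad m=\frac{\|y_\perp\|}{|\xi|},$$

with $p=0$ for $\xi=0$. This map is smooth and satisfies (2.3), since $A$, $\beta$ and $\psi$ vanish near $0$.

We first verify (2.1). For $\xi>0$,

$$\nabla p=\big[A'+\xi b\psi+\beta(\psi-m\psi')\big]u+\beta\psi'\frac{y_\perp}{\|y_\perp\|},$$

where the last term is zero near the axis $y_\perp=0$. Along a ray from the origin, $m$ and the direction of $y_\perp$ are constant. The derivative of $\nabla p$ with respect to $\xi$ along the ray is thus

$$\big[a+(\xi b)'\psi+b(\psi-m\psi')\big]u+b\psi'\frac{y_\perp}{\|y_\perp\|}.$$

For $\xi<0$, the functions are evaluated at $|\xi|$ and only signs change. The norm of this vector is at most $\sqrt{a^2+b^2}+O(\epsilon)$, uniformly in $h$. It vanishes outside the supports of $a$ and $b$, and on these supports $L$ has a positive lower bound. Hence the norm is at most $L(|\xi|)/\lambda$ if $\epsilon$ is small enough. On each ray, $|\xi|=c\|y\|$ with $c\le1$. Integrating along the ray and using the monotonicity of $L$ gives (2.1).

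Now let $x=\pm ru$. Near $r$, the function $A$ is affine and $\beta$ is constant. At $x+he_j$ we have $m=m_\pm$. So for small $h$,

$$p(x+he_j)-p(x)=\frac h{\sqrt n}\big(A'(r)+\sqrt{n-1}\,\beta(r)\big).$$

With $\mu=1-\lambda\big(A'(r)+\sqrt{n-1}\,\beta(r)\big)$, we obtain

$$B(x)=I-(1-\mu)uu^T,\qquad f(x)=\big(1-\lambda A(r)/r\big)x.$$

Since $J=2rA'(r)-(1+v)A(r)+2r\sqrt{n-1}\,\beta(r)$, the choice of $\lambda$ gives

$$2\mu=(1+v)\big(1-\lambda A(r)/r\big).$$

This number is positive, because

$$J-(1-v)A(r)=\int_0^r\big(2ta(t)+2r\sqrt{n-1}\,b(t)\big)\,dt>0.$$

Thus $B(x)$ is invertible and $B(x)^{-1}f(x)=2x/(1+v)$. The admissible choice $P_k=B_k^{-1}$, $\theta_k=v$, $r_k=-vf(x_k)$ yields $x_{k+1}=-x_k$. □

**Theorem 3.2.** *Let $\|\cdot\|$ be any norm with $\|e_j\|=1$, and let $R_2$ be the unique positive solution $r$ of*

$$2\Lambda\,\omega(r)+(1+v)\frac{\Omega(r)}r=1-v. \tag{3.2}$$

*Then Theorem 3.1(a) holds with (2.2) and $R_2$ in place of (2.1) and $R_1$, where $h$ and $q$ may also depend on $\Lambda$. If the norm is absolute, Theorem 3.1(b) holds with the same replacements.*

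**Proof.** Equation (3.2) is equivalent to $G_2(r,z_v)=z_v$. Part (a) follows as before, using Lemma 2.1.

For (b), let $r>R_2$. Since the norm is absolute, there is a unit vector $u$ with $\sum_ju_j=\Lambda$. Let $\ell$ be a linear functional of norm one with $\ell(u)=1$. Choose $c\in(0,\omega(r))$ and a smooth odd function $A$ such that $A'$ has compact support in $(-r,r)\setminus\{0\}$ and

$$0\le A'(t)\le\omega(|t|),\qquad J:=2\Lambda c+(1+v)A(r)/r>1-v.$$

Put $\lambda=(1-v)/J<1$. Let $h<r/3$ be so small that $\omega(r-3h)>c$ and $A'(t)=0$ for $|t|\ge r-3h$.

There is a smooth function $\psi$, supported in $B(0,3h)$ and $\omega(r-3h)$-Lipschitz, with $\psi(0)=0$ and $\psi(he_j)=ch$ for all $j$. To obtain it, mollify a trapezoidal function of $\|y\|$ that vanishes near $\|y\|=0$ and equals $ch$ near $\|y\|=h$. Set

$$f(y)=y+\lambda\big(A(\ell(y))-\psi(y-ru)-\psi(y+ru)\big)u.$$

At any point, at most one of the three terms in parentheses has a nonzero derivative, and its norm is at most $\omega(\|y\|)$. So (2.2) holds.

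At $x=\pm ru$,

$$B(x)=I-\lambda c\,u(1,\dots,1),\qquad f(x)=\big(1+\lambda A(r)/r\big)x.$$

Here $B(x)u=\mu u$ and $\det B(x)=\mu$, where $\mu=1-\lambda c\Lambda$. The choice of $\lambda$ gives $2\mu=(1+v)(1+\lambda A(r)/r)>0$. Hence $B(x)^{-1}f(x)=2x/(1+v)$, and the cycle follows as in Theorem 3.1. □

**Remark 3.1.** For $n=1$, (3.1) is the equality case of condition (3.2) in [6], and for $v=0$ it then gives Wang's radius [21]. With exact Jacobians, that radius is valid in every dimension. The term $4(n-1)r^2$ in (3.1) is therefore exactly the cost of differencing.

## 4. Applications

Taking $L$ constant in Theorems 3.1 and 3.2 gives explicit radii.

**Corollary 4.1.** *Under the radius Lipschitz condition with constant $L$ in the Euclidean norm, the exact radius of the difference Newton method, in the sense of Theorem 3.1, is*

$$R_1=\frac{1-v^2}{L\int_{1-v}^2\sqrt{t^2+4(n-1)}\,dt}. \tag{4.1}$$

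**Corollary 4.2.** *Under the center Lipschitz condition with constant $L$ in the $p$-norm, $1\le p\le\infty$, the exact radius in the same sense is*

$$R_2=\frac{2(1-v)}{L\,(4n^{1-1/p}+1+v)}. \tag{4.2}$$

Table 1. Exact radii for $L=1$ and $v=0$.

| $n$ | (4.1) | (4.2), $p=1$ | (4.2), $p=2$ | (4.2), $p=\infty$ |
|---|---|---|---|---|
| 1 | 0.6667 | 0.4 | 0.4000 | 0.4000 |
| 2 | 0.3983 | 0.4 | 0.3004 | 0.2222 |
| 10 | 0.1615 | 0.4 | 0.1465 | 0.0488 |
| 100 | 0.0501 | 0.4 | 0.0488 | 0.0050 |

**Remark 4.1.** Corollary 5.2 of [6] states the radius $2(1-v)/(L(5-v))$ for $B_k=f'(x_k)$ under the center condition. This is too large when $v>0$. In the proof of Theorem 3.2, take $n=1$ and require $\psi'(0)=c$ instead of $\psi(h)=ch$. The method with the exact derivative then has a cycle at any prescribed radius

$$r>\frac{2(1-v)}{L(5+v)}.$$

The right side is the correct radius, since Lemma 2.1 holds for $E=f'(x)-I$ with $\Lambda=1$ and $h=0$. The discrepancy arises because the proof of [6, Theorem 5.1] uses estimate (2.10) of that paper, which requires the radius condition.

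## 5. Convergence of general derivative-free methods

In this section $L$ is constant and the norm is Euclidean. A *deterministic derivative-free method* receives $n,L,r$ and a point $x_0$ with $\rho(x_0)\le r$. In each *round* it selects finitely many points, depending in any way on the earlier answers, and receives the exact values of $f$ there. Finally it returns a point $\hat x$. Its arithmetic is unrestricted.

The next proof is an adversary argument. Hiding one direction per round is an idea of Nemirovski [18], and exploiting directions missed by polynomially many points is familiar from [3]. The Jacobian at the root is a signed cyclic shift, as in the stagnation example for GMRES in [4]. Lemma 2.3 places the resulting data in the radius Lipschitz class.

**Theorem 5.1.** *Let $0<Lr\le1$ and $M\ge2$. Suppose a deterministic derivative-free method uses at most $M$ evaluations in at most $K$ rounds, where*

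$$1\le K\le\frac{nL^2r^2}{800\log(2M)}. \tag{5.1}$$

*Then there is a $C^1$ map $f$ with a zero $x^*$ such that $f'(x^*)$ is orthogonal, (2.1) holds on $\mathbb R^n$, and*

$$\|\hat x-x^*\|\ge\|x_0-x^*\|=r.$$

**Proof.** Take $x_0=0$ and put $\delta=\sqrt{8\log(2M)/n}$. By (5.1),

$$\delta\sqrt K\le Lr/10\le1/10,\qquad K\le n/2.$$

Let $S_k$ consist of $0$ and the points selected in rounds $1,\dots,k$. Once $S_k$ is known, and before answering round $k$, we choose a unit vector $d_k$ orthogonal to $d_1,\dots,d_{k-1}$ as follows.

For each pair of distinct points $y,y'\in S_k$, take an orthonormal basis of $\operatorname{span}\{y,y'\}$ containing $(y-y')/\|y-y'\|$. These bases contain at most $M(M+1)$ vectors in all. For a unit vector $w$ and a uniformly distributed unit vector $d$ in an $m$-dimensional subspace,

$$\Pr\{|\langle d,w\rangle|>\delta\}\le2e^{-m\delta^2/2}$$

(see [2, Lemma 2.2]). Here $m\ge n/2$ and $2M(M+1)e^{-n\delta^2/4}<1$. We can therefore choose $d_k$ with $|\langle d_k,w\rangle|\le\delta$ for all these basis vectors $w$.

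In particular, $\langle d_k,\cdot\rangle$ is $\delta$-Lipschitz on $S_k$. Let $\chi_k$ be a $\delta$-Lipschitz extension of this restriction to $\mathbb R^n$. In round $k$ we answer the query $y$ with

$$y-rd_1+\sum_{i<k}\big(\langle d_i,y\rangle-\chi_i(y)\big)(d_{i+1}-d_i). \tag{5.2}$$

After $K$ rounds the method returns $\hat x$. Choose $\sigma\in\{1,-1\}$ so that $x^*=\sigma rd_K$ satisfies $\|\hat x-x^*\|\ge r$. Define the orthogonal matrix $U$ by

$$Ud_i=d_{i+1}\quad(i<K),\qquad Ud_K=\sigma d_1,$$

and $U=I$ on the orthogonal complement of the $d_i$. Put

$$F(y)=y-rd_1+\sum_{i\le K}\big(\langle d_i,y\rangle-\chi_i(y)\big)(U-I)d_i.$$

For $y\in S_k$, the terms with $i\ge k$ vanish. Thus $F$ agrees with every answer (5.2). Since $Ux^*=rd_1$, we have

$$F(y)=U(y-x^*)+\Phi(y),\qquad\Phi(y)=(I-U)\sum_{i\le K}\chi_i(y)d_i.$$

The $d_i$ are orthonormal, so $\Phi$ is $2\delta\sqrt K$-Lipschitz. Also $\Phi(0)=0$. For $y,y'\in S_K$, the projection of $x^*$ onto $\operatorname{span}\{y,y'\}$ has norm at most $\sqrt2\,\delta r<r/7$.

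Apply Lemma 2.3 to $S_K$ and $\Phi$, and set

$$f(y)=U(y-x^*)+Q(y-x^*).$$

This map agrees with $F$ on $S_K$, so the method applied to $f$ returns $\hat x$. We have $f(x^*)=0$ and $f'(x^*)=U$. By homogeneity,

$$\|U^{-1}(f'(x)-f'(x^\tau))\|=(1-\tau)\|Q'(x-x^*)\|\le\frac{10\delta\sqrt K}r(1-\tau)\rho(x)\le L(1-\tau)\rho(x).$$

This is (2.1). □

**Remark 5.1.** Take $K=1$ and $n\ge800\log(2M)$. No deterministic formula on $M$ points chosen in advance can guarantee that one step reduces the error at distance $L^{-1}\sqrt{800\log(2M)/n}$. This covers central differences, extrapolation and least squares fits. With polynomially many points, their contraction radius exceeds (4.1), for $v=0$, by at most a factor of order $\sqrt{\log n}$.

To see that (5.1) is sharp up to the logarithm, we use Broyden's update with steps of fixed length $\alpha$. Let $B_0=B(x_0)$ with all increments equal to $\alpha$. If $f(x_k)=0$, stop. Otherwise choose a unit vector $d_k$ such that $B_kd_k$ is a nonnegative multiple of $-f(x_k)$. Such a vector always exists, since a null vector will do if $B_k$ is singular. Set

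$$x_{k+1}=x_k+\alpha d_k,\qquad B_{k+1}=B_k+\Big(\frac{f(x_{k+1})-f(x_k)}\alpha-B_kd_k\Big)d_k^T. \tag{5.3}$$

The first round uses $n+1$ values, and each later round uses one. The analysis rests on the Frobenius norm identity of [5], which was applied to inaccurate initial matrices in [10,16].

**Theorem 5.2.** *Suppose (2.2) holds in $B(x^*,1/L)$ and $\rho(x_0)\le r$, where $0<r\le2/(3L)$. Put*

$$K=\big\lceil3\cdot10^5(1+nL^2r^2)\big\rceil,\qquad\alpha=52r/K.$$

*Then either (5.3) reaches $x^*$ in fewer than $K$ steps, or $\hat x=K^{-1}\sum_{k<K}x_k$ satisfies $\|\hat x-x^*\|\le r/2$.*

**Proof.** Assume (2.3), and write

$$\rho_k=\|x_k\|,\quad E_k=B_k-I,\quad\sigma_k=\|E_kd_k\|,\quad\eta_k=\frac{\phi(x_{k+1})-\phi(x_k)}\alpha.$$

Then $E_{k+1}=E_k(I-d_kd_k^T)+\eta_kd_k^T$, so

$$\|E_{k+1}\|_F^2=\|E_k\|_F^2-\sigma_k^2+\|\eta_k\|^2. \tag{5.4}$$

Put $\bar r=1.02r$. We have $L\bar r\le0.68$ and $\alpha<0.001r$, so $\bar r+\alpha<1/L$. Suppose $0<\rho_k\le\bar r$. Then $\|\phi(x_k)\|\le0.34\rho_k$, and in particular $f(x_k)\ne0$. We claim that

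$$\langle x_k,d_k\rangle\le\rho_k(-0.9+1.9\sigma_k^2). \tag{5.5}$$

This is clear if $\sigma_k\ge1$. If $\sigma_k<1$, then $d_k+E_kd_k$ is a positive multiple of $-f(x_k)$. The angle between $d_k$ and $-x_k$ is therefore at most $\arcsin\sigma_k+\arcsin0.34$. Hence

$$\langle x_k,d_k\rangle/\rho_k\le-0.94(1-\sigma_k^2)+0.34\sigma_k.$$

Now (5.5) follows from $0.34\sigma_k\le0.04+0.96\sigma_k^2$.

Let $W_k=\rho_k^2+3.8\alpha\bar r\|E_k\|_F^2$. Condition (2.2) gives

$$\|\eta_k\|^2\le L^2(\rho_k+\alpha/2)^2\le L^2\bar r(\rho_k+1.25\alpha).$$

Together with (5.4) and (5.5), this yields

$$W_{k+1}-W_k\le-1.8\alpha\rho_k+\alpha^2+3.8\alpha L^2\bar r^2(\rho_k+1.25\alpha)\le-0.04\alpha\rho_k+4\alpha^2. \tag{5.6}$$

Each column of $E_0$ has norm at most $L(r+\alpha)\le L\bar r$. Thus

$$W_0+4K\alpha^2\le r^2\Big(1+\frac{210\,nL^2r^2+10816}K\Big)\le1.04r^2<\bar r^2.$$

By induction, $\rho_k^2\le W_k<\bar r^2$ for all $k\le K$, unless $x^*$ is reached earlier. Summing (5.6) gives $0.04\alpha\sum_{k<K}\rho_k\le1.04r^2$. Therefore $\|\hat x\|\le26r^2/(\alpha K)=r/2$. □

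**Corollary 5.1.** *Under the assumptions of Theorem 5.2, let $0<\varepsilon\le1/4$. A deterministic method attains error at most $\varepsilon r$ in*

$$O\big(1+nL^2r^2+\log\log(1/\varepsilon)\big)$$

*rounds of at most $n+1$ evaluations each. The implied constant is absolute.*

**Proof.** Let $r'$ be the current error bound. While $\sqrt nLr'>1/8$, halve it by Theorem 5.2. Each stage costs $O(nL^2r'^2)$ rounds, and these costs sum to $O(nL^2r^2)$.

Then take difference Newton steps with increments $r'$ and zero residuals. Lemma 2.1 gives $\|E\|\le2\sqrt nLr'\le1/4$, so the new error is

$$\|(I+E)^{-1}(Ex-\phi(x))\|\le4\sqrt nLr'^2.$$

Take the right side as the new bound. The quantity $4\sqrt nLr'$ is initially at most $1/2$ and is squared at each step. □

## 6. Discussion of the assumptions

*The Lipschitz condition.* Take the Euclidean norm, and suppose $f'(x^*)^{-1}f'$ is $L$-Lipschitz. In the normalization (2.3), $\|B(x)-f'(x)\|\le\sqrt nLh/2$. If $Lr<1/2$, one round with a small increment, chosen from $n,L,r$ alone, then halves the error bound. With exact Jacobians, the Lipschitz and radius Lipschitz conditions give the same optimal Newton radius. Theorems 3.1 and 5.1 show that they differ greatly when only function values are available.

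*Uniformity.* For a fixed $C^1$ map, $B(x)\to f'(x)$ as $h\to0$. The weak conditions give no rate for this limit. Theorem 5.1 shows that a deterministic method cannot make up for this, within the budget (5.1), even by adapting its increments to the values it has seen.

*Determinism.* This assumption cannot be removed from Theorem 5.1, in analogy with nonsmooth optimization [12]. To see this, we use random differences of the kind introduced by Gupal [11], which go back in their nonrandom form to [13].

Assume (2.2) in $B(0,1/L)$, (2.3), $\|x\|\le r\le1/(8L)$ and $\sqrt nh\le r/20$. Let $\zeta$ be uniform in $[-h,h]^n$, and let $\zeta^{j\pm}$ be $\zeta$ with its $j$th coordinate replaced by $\pm h$. The matrix with columns

$$\frac{f(x+\zeta^{j+})-f(x+\zeta^{j-})}{2h}$$

has mean $\bar J=\mathbb E f'(x+\zeta)$. Its $j$th column is within $1.05Lr$ of $e_j$, and $\|\bar J-I\|\le1.05Lr$. The average $B$ of $100n$ independent copies satisfies

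$$\mathbb E\|B-\bar J\|_F^2\le(1.05Lr)^2/100.$$

With probability at least $0.99$, we therefore have $\|B-I\|\le2.1Lr$ and

$$\|x-B^{-1}f(x)\|\le\frac{2.6Lr^2}{1-2.1Lr}<\frac r2.$$

So one randomized round of $200n^2$ evaluations suffices. At $r=1/(8L)$, a deterministic method with the same number of evaluations needs at least a constant times $n/\log n$ rounds.

The constants in Section 5 have not been optimized. We do not know which of the bounds in Theorems 5.1 and 5.2 has the correct logarithmic factor.
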